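# OPTIMALITY CONDITIONS UNDER AN ERROR BOUND FOR MULTIOBJECTIVE FRACTIONAL CONTINUOUS-TIME PROGRAMMING WITH DEVIATING ARGUMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study multiobjective fractional continuous-time programs whose objectives and pointwise constraints may involve finitely many deviating arguments. The deviations are injective and distort measure by a bounded factor, and the data are uniformly smooth. No convexity is assumed, and the only constraint qualification is a local error bound in $L_\infty$. We prove that every locally weak efficient solution has Karush–Kuhn–Tucker multipliers in $L_q$ for some $q>1$. If the deviations have subexponential growth, as all constant lags and leads do, the multipliers can be taken essentially bounded, and local weak efficiency is equivalent to an exact penalty inequality with one weight vector. For every system of deviations of exponential growth, both of these conclusions fail in some linear problem. The case without deviations gives the main theorem of Jović [9] with its regularity condition removed.

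**Key words:** *continuous-time programming, multiobjective fractional programming, optimality conditions, error bounds, incommensurable delays*

**Mathematics Subject Classification:** *90C29, 90C32, 90C46, 90C48*

## 1 Introduction

Planning models often compare several ratios of accumulated quantities, subject to restrictions that hold at every instant. Continuous-time programming, which goes back to Bellman [4], is a natural framework for them. Restrictions with time lags were already considered by Farr and Hanson [6].

For scalar problems without lags, do Monte and de Oliveira obtained Karush–Kuhn–Tucker (KKT) conditions under Mangasarian–Fromovitz [11] and constant rank [12] qualifications. Asymptotic KKT conditions and an associated qualification were recently developed in [13, 14], again for one objective and no lags. Zalmai [20] treated the multiobjective fractional problem under convexity. Jović [9, Theorem 3.3] removed convexity and obtained essentially bounded multipliers. His theorem needs a Mangasarian–Fromovitz condition (MFQ) and a further regularity condition (RC), which comes from the theorem of the alternative in [2].

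In optimal control, Göllmann, Kern and Maurer [8] treat mixed constraints with commensurable delays under a rank condition. Warga and Zhu [19] study the relaxation of delayed controls. Boccia and Vinter [5] prove an integral Weierstrass condition for incommensurable delays, with a control constraint $u(t)\in U(t)$ that does not link different instants. When the constraints contain incommensurable delays, each instant can be linked to infinitely many others, and abstract multiplier rules give only a finitely additive multiplier.

This paper improves [9, Theorem 3.3] in three ways. For uniformly smooth data we prove the following.

1. An $L_\infty$ error bound replaces both (MFQ) and (RC), and equality constraints and deviating arguments are allowed. Multipliers exist in some $L_q$ with $q>1$, and in $L_\infty$ under subexponential growth (Theorem 3.4).
2. Under the error bound and subexponential growth, the conclusion is strengthened to a condition that is necessary and sufficient without convexity (Theorem 4.1). For twice differentiable data with bounded second derivatives, it gives second-order conditions whose weight vector does not depend on the direction (Theorem 3.6; compare [10]).
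3. Subexponential growth is exactly the condition on the deviations under which bounded multipliers always exist (Theorem 3.7).

Corollary 3.5 removes (RC) under the original, nonuniform smoothness hypotheses of [9]. We do not claim that the error bound is the weakest qualification, and we do not compare it with the one in [14].

The main step, Lemma 3.1, turns an $L_\infty$ error bound into an integral one. It combines a Lyusternik–Graves iteration with slowly varying cut-offs. Related results are the independence of $p$ in $\ell_p$ lower bounds for localized matrices [18] and the decay of sensitivity in graph-structured programs [16]. Those results rest on injectivity or on linear independence of constraint gradients, and ours needs neither. Scalarization without convexity is classical when there are no deviations, where it follows from Lyapunov's theorem [1]. We replace that theorem by the ball-growing argument of [3].

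Section 2 states the problem and the hypotheses. Section 3 proves the necessary conditions and their sharpness. Section 4 treats sufficiency.

## 2 Preliminaries and Statement of Problem

Let $\Delta=[0,T]$, and let $\mu$ be Lebesgue measure. On finite-dimensional spaces, $|\cdot|$ is the maximum norm. Its dual norm $\|\cdot\|$ is used for gradients and multipliers. The norm of $L_s$ is $\|\cdot\|_s$.

A *system of deviations* consists of $p\ge0$ injective Borel maps $\sigma_l:\Delta_l\to\Delta$, defined on Borel sets $\Delta_l\subset\Delta$, such that for some $L\geq 1$
$$L^{-1}\mu(D)\le\mu(\sigma_l(D))\le L\mu(D)\quad\text{for all Borel }D\subset\Delta_l .$$
For $v:\Delta\to\mathbb R^n$ put
$$v[\tau]=\big(v(\tau),v(\sigma_1\tau),\dots,v(\sigma_p\tau)\big),$$
where $v(\sigma_l\tau)$ is read as $0$ if $\tau\notin\Delta_l$. A prescribed history can be absorbed into the data. We consider the problem
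$$\begin{aligned}&\max\ w(v)=\left(\frac{\int_\Delta f_1(\tau,v[\tau])\,d\tau}{\int_\Delta g_1(\tau,v[\tau])\,d\tau},\dots,\frac{\int_\Delta f_k(\tau,v[\tau])\,d\tau}{\int_\Delta g_k(\tau,v[\tau])\,d\tau}\right)\\&\ \text{s.t. }\ h_i(\tau,v[\tau])\ge0\ \ (i\in I),\qquad h_i(\tau,v[\tau])=0\ \ (i\in E)\quad\text{a.e. in }\Delta,\\&\qquad\ \ v\in L_\infty(\Delta;\mathbb R^n),\end{aligned}\tag{P}$$
where $I$ and $E$ partition $\{1,\dots,m\}$. The problem of [9] is the case $p=0$, $E=\emptyset$. On the feasible set $\Phi$ the integrals are assumed finite and the denominators positive.

Fix $\hat v\in\Phi$ and put
$$\hat w=w(\hat v),\qquad \xi_j=f_j-\hat w_jg_j,\qquad \mathcal N(\delta)=\{v:\|v-\hat v\|_\infty\le\delta\}.$$
We write $\hat h(\tau)$, $\nabla\hat h(\tau)$, $\nabla\hat\xi(\tau)$, and so on, for values and derivatives at $(\tau,\hat v[\tau])$. Derivatives are taken in the second argument $z=(z_0,\dots,z_p)$. Let $\Lambda$ be the unit simplex of $\mathbb R^k$, and let $\Lambda^+$ be the set of its points with positive coordinates.

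**Definition 2.1.** The point $\hat v$ is *locally weak efficient* if, for some $\delta>0$, no $v\in\Phi\cap\mathcal N(\delta)$ satisfies $w_j(v)>\hat w_j$ for all $j$. It is *locally properly efficient* (see [7]) if there are $\delta,Q>0$ such that, whenever $v\in\Phi\cap\mathcal N(\delta)$ and $w_i(v)>\hat w_i$, some $j$ satisfies $w_i(v)-\hat w_i\le Q(\hat w_j-w_j(v))$.

Our smoothness assumption is the following.

**(A)** The functions $f,g,h$ are measurable in $\tau$. There are $\varepsilon,K,H>0$ such that, for a.e. $\tau$, they are continuously differentiable on $Z(\tau)=\{z:|z-\hat v[\tau]|\le\varepsilon\}$, with $\|\nabla\xi_j\|\le K$ and $\|\nabla h_i\|\le H$ there.

For $y\in\mathbb R^m$ let $\rho(y)$ be the largest of the numbers $0$, $-y_i$ $(i\in I)$ and $|y_i|$ $(i\in E)$. This function is sublinear and $1$-Lipschitz. For $v\in\mathcal N(\varepsilon)$ define
$$r_v(\tau)=\rho\big(h(\tau,v[\tau])\big),\qquad F(v)=\int_\Delta\xi(\tau,v[\tau])\,d\tau .$$
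Then $F(\hat v)=0$, and for $v,v'\in\mathcal N(\varepsilon)$,
$$\|r_v\|_\infty\le H\|v-\hat v\|_\infty,\qquad |F(v)-F(v')|\le K(1+pL)\|v-v'\|_1 .\tag{2.1}$$
For feasible $v$,
$$F_j(v)=(w_j(v)-\hat w_j)\int_\Delta g_j(\tau,v[\tau])\,d\tau .\tag{2.2}$$

**Definition 2.2.** Condition **(EB)** holds at $\hat v$ if there is $\kappa>0$ such that, after decreasing $\varepsilon$ if necessary,

(a) for every $v\in\mathcal N(\varepsilon)$ there is $v'\in\Phi$ with $\|v'-v\|_\infty\le\kappa\|r_v\|_\infty$;

(b) $\|\nabla h_i(\tau,z)-\nabla\hat h_i(\tau)\|\le1/(4\kappa)$ for a.e. $\tau$, all $z\in Z(\tau)$ and all $i$.

Part (a) is the error bound. Part (b) is automatic if $\nabla h(\tau,\cdot)$ is continuous at $\hat v[\tau]$ uniformly in $\tau$.

**Definition 2.3.** Let $E=\emptyset$. Condition **(MFQ)** holds at $\hat v$ if there are $b,\beta>0$ and $\bar\zeta$ with $\|\bar\zeta\|_\infty\le1$ such that, a.e., $\nabla\hat h_i(\tau)^T\bar\zeta[\tau]\ge\beta$ whenever $\hat h_i(\tau)\le b$.

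**Lemma 2.4.** *Assume (A), (MFQ), and part (b) of Definition 2.2 with $\kappa=2/\beta$. Then (EB) holds.*

*Proof.* Choose $\varepsilon'>0$ with $(1+\kappa H)\varepsilon'\le\min\{\varepsilon,b/H\}$. For $v\in\mathcal N(\varepsilon')$ put $t=\|r_v\|_\infty$ and $v'=v+\kappa t\bar\zeta$. By (2.1), $\|v'-\hat v\|_\infty\le\min\{\varepsilon,b/H\}$. Hence $h_i(\tau,v'[\tau])>0$ if $\hat h_i(\tau)>b$. Otherwise $h_i(\tau,v'[\tau])\ge-t+\kappa t(\beta-\beta/8)\ge0$. □

We next define the growth of the deviations. Join $\tau$ and $\sigma_l\tau$ by an edge for every $l$ and every $\tau\in\Delta_l$. Let $d$ be the path distance, possibly infinite, in the resulting graph. For a Borel set $D$, the set
$$D^{(N)}=\{\tau:d(\tau,D)\le N\}$$
is Borel, and $\mu(D^{(1)})\le(1+2pL)\mu(D)$. In particular, every null set lies in a null union of connected components. We use Borel representatives and discard such unions without comment.

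**Definition 2.5.** Put
$$\gamma_N=\sup_{\mu(D)>0}\frac{\mu(D^{(N)})}{\mu(D)},\qquad\gamma=\lim_{N\to\infty}\gamma_N^{1/N}.$$
The deviations have *subexponential growth* if $\gamma=1$.

Since $\gamma_{N+N'}\le\gamma_N\gamma_{N'}$, the limit exists, $1\le\gamma\le1+2pL$, and $\gamma_N\ge\gamma^N$. For arbitrary constant shifts $\sigma_l\tau=\tau-d_l$, the set $D^{(N)}$ lies in $(2N+1)^p$ translates of $D$, so $\gamma=1$. This includes $p=0$.

For $r\ge0$ put $r^{*N}(\tau)=\max\{r(\tau'):d(\tau,\tau')\le N\}$. Then $\{r^{*N}>a\}=\{r>a\}^{(N)}$. Integration over the levels $a$ gives
$$\|r^{*N}\|_s\le\gamma_N^{1/s}\|r\|_s,\qquad1\le s<\infty .\tag{2.3}$$

## 3 Necessary Conditions

Under (A) and (EB) we use the constants
$$R=\lceil8\kappa H\rceil,\qquad c=1+2\kappa H,\qquad C_s=16\kappa\sum_{N\ge1}2^{-N}\gamma_{NR}^{1/s}.$$
By the root test, $C_s<\infty$ whenever $s>R\log_2\gamma$.

The correction supplied by (EB) may be spread over all of $\Delta$, even when the constraints are violated only on a very small set. The first lemma localizes it.

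**Lemma 3.1.** *Assume (A) and (EB). For every $v\in\mathcal N(\varepsilon/c)$ there is $\tilde v\in\Phi$ such that $\|\tilde v-\hat v\|_\infty\le c\|v-\hat v\|_\infty$ and*
$$|\tilde v(\tau)-v(\tau)|\le16\kappa\sum_{N\ge1}2^{-N}r_v^{*NR}(\tau)\quad\text{a.e.}\tag{3.1}$$
*Consequently $\|\tilde v-v\|_s\le C_s\|r_v\|_s$ for every $s\in[1,\infty)$ with $s>R\log_2\gamma$.*

*Proof.* Let $a=\|v-\hat v\|_\infty$, which we may assume positive, and let $t_\nu=2^{-\nu}Ha$. Starting from $v_0=v$, we construct $v_\nu$ such that
$$\|r_{v_\nu}\|_\infty\le t_\nu,\qquad\|v_\nu-\hat v\|_\infty\le a+\kappa\sum_{i<\nu}t_i\le ca .\tag{3.2}$$
For $\nu=0$ this follows from (2.1). Given $v_\nu$, choose $v'\in\Phi$ with $\|v'-v_\nu\|_\infty\le\kappa t_\nu$, and put
$$G_\nu=\{r_{v_\nu}>t_\nu/4\},\qquad\chi=\max\{0,\,1-d(\cdot,G_\nu)/R\},\qquad v_{\nu+1}=v_\nu+\chi\,(v'-v_\nu).$$
Both $v'$ and $v_{\nu+1}$ satisfy the second bound in (3.2) with $\nu+1$ in place of $\nu$. In particular, they lie in $\mathcal N(\varepsilon)$.

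Fix $\tau$, and write $z=v_\nu[\tau]$, $z'=v'[\tau]$, $\alpha=\chi(\tau)$ and $z_\alpha=(1-\alpha)z+\alpha z'$. Since $\chi$ changes by at most $1/R$ along an edge,
$$|h(\tau,v_{\nu+1}[\tau])-h(\tau,z_\alpha)|\le H\kappa t_\nu/R\le t_\nu/8 .$$
By (EB)(b), $h(\tau,\cdot)$ differs from a linear map by a $1/(4\kappa)$-Lipschitz map on $Z(\tau)$. Therefore
$$|h(\tau,z_\alpha)-(1-\alpha)h(\tau,z)-\alpha h(\tau,z')|\le\frac{2\alpha(1-\alpha)|z-z'|}{4\kappa}\le\frac{t_\nu}8 .$$
As $\rho(h(\tau,z'))=0$, we obtain
$$r_{v_{\nu+1}}(\tau)\le(1-\alpha)r_{v_\nu}(\tau)+t_\nu/4 .$$
The first term on the right vanishes on $G_\nu$ and is at most $t_\nu/4$ elsewhere. This proves (3.2). Since $\|v_{\nu+1}-v_\nu\|_\infty\le\kappa t_\nu$, the sequence converges in $L_\infty$ to some $\tilde v\in\Phi\cap\mathcal N(ca)$.

It remains to locate the corrections. Put
$$D_i=\{r_v>t_i/4\},\qquad S_\nu=\bigcup_{i=0}^\nu D_i^{((\nu-i)R)},$$
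so that $S_\nu^{(R)}\subset S_{\nu+1}$. We show by induction that $G_\nu\subset S_\nu$. Let $\tau\in G_\nu$. If $v_\nu[\tau]=v[\tau]$, then $\tau\in D_\nu$. Otherwise, for some $i<\nu$, the functions $v_{i+1}$ and $v_i$ differ at $\tau$ or at a neighbour of $\tau$. That point lies within distance $R-1$ of $G_i$. Hence $\tau\in G_i^{(R)}\subset S_i^{(R)}\subset S_\nu$.

It follows that $|v_{\nu+1}-v_\nu|\le\kappa t_\nu\sum_{i\le\nu}\mathbf 1_{D_i^{((\nu-i+1)R)}}$. Summing over $\nu$ and setting $N=\nu-i+1$ gives
$$|\tilde v-v|\le2\kappa\sum_{N\ge1}2^{-N}\sum_{i\ge0}t_i\mathbf 1_{D_i^{(NR)}} .$$
A point $\tau$ lies in $D_i^{(NR)}$ exactly when $t_i<4r_v^{*NR}(\tau)$. The inner sum is geometric, so it is at most $8r_v^{*NR}(\tau)$. This proves (3.1). The last assertion follows from (2.3). □

The next two lemmas take the place of convexity.

**Lemma 3.2.** *Let $\gamma=1$ and $\eta>0$. There is a finite Borel partition of $\Delta$ into pieces of measure at most $\eta$ such that the set $X$ of points with a neighbour in another piece satisfies $\mu(X)\le\eta$.*

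*Proof.* Choose $N_0$ with $\gamma_{2N_0}<(1+\eta/T)^{N_0}$. We remove pieces one at a time. Let $B$ be the remaining set, and suppose that $\mu(B)>0$. Take $D\subset B$ with $\mu(D)=\min\{\mu(B),\eta/\gamma_{2N_0}\}$, and put $a_N=\mu(D^{(2N)}\cap B)$. Since $a_{N_0}\le\gamma_{2N_0}a_0$, some $N<N_0$ satisfies $a_{N+1}\le(1+\eta/T)a_N$.

Remove the piece $P=D^{(2N+1)}\cap B$, which has measure at most $\eta$. Both ends of every edge between $P$ and $B\setminus P$ lie in $(D^{(2N+2)}\setminus D^{(2N)})\cap B$. This set has measure $a_{N+1}-a_N\le\eta\mu(P)/T$.

Since $P\supset D$, the remainder is null after finitely many steps, and we take it as the last piece. Adding the estimates gives $\mu(X)\le\eta$. □

**Lemma 3.3.** *Assume (A), (EB) and $\gamma=1$. Let $0<\delta\le\varepsilon$, and let $\mathcal C\subset\mathbb R^k$ be a nonempty open convex cone disjoint from $F(\Phi\cap\mathcal N(\delta))$. Then there is $\lambda\in\mathbb R^k$ such that $\lambda^Ty>0$ for $y\in\mathcal C$ and $\lambda^TF(v)\le0$ for $v\in\Phi\cap\mathcal N(\delta/c)$.*

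*Proof.* Let $y=\sum_a\alpha_aF(v_a)$ be a finite convex combination with $v_a\in\Phi\cap\mathcal N(\delta/c)$. Put $x_a(\tau)=\xi(\tau,v_a[\tau])-\hat\xi(\tau)$. Then $|x_a|\le K\varepsilon$ and $\int_\Delta x_a\,d\tau=F(v_a)$.

Take the partition of Lemma 3.2. Give its pieces independent random labels $a(P)$ with distribution $(\alpha_a)$. The vector $\sum_P\int_Px_{a(P)}\,d\tau$ has mean $y$, and the variances of its coordinates add up to at most
$$kK^2\varepsilon^2\sum_P\mu(P)^2\le kK^2\varepsilon^2T\eta .$$
Fix labels for which this vector is within $K\varepsilon\sqrt{kT\eta}$ of $y$, and let $v=v_{a(P)}$ on each $P$. Then $v\in\mathcal N(\delta/c)$, and $v[\tau]=v_{a(P)}[\tau]$ for $\tau\in P\setminus X$. Hence
$$|F(v)-y|\le K\varepsilon\big(\sqrt{kT\eta}+2\eta\big),\qquad\|r_v\|_1\le H\varepsilon\eta .$$
Lemma 3.1 gives $\tilde v\in\Phi\cap\mathcal N(\delta)$ with $\|\tilde v-v\|_1\le C_1H\varepsilon\eta$. Using (2.1) and letting $\eta\to0$, we find that $y$ lies in the closure of $F(\Phi\cap\mathcal N(\delta))$. As $\mathcal C$ is open, $y\notin\mathcal C$.

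Thus the convex hull of $F(\Phi\cap\mathcal N(\delta/c))$ is disjoint from the open convex cone $\mathcal C$. Separating the two sets gives $\lambda$. □

We can now prove the main theorem.

**Theorem 3.4.** *Let $\hat v$ be a locally weak efficient solution of (P) at which (A) and (EB) hold.*

*(i) Let $s\in[1,\infty)$ satisfy $s>R\log_2\gamma$, let $1/s+1/q=1$, and put $M=K(1+pL)T^{1/q}C_s$. There are $\hat\lambda\in\Lambda$ and $\hat u\in L_q(\Delta;\mathbb R^m)$ with $\|\hat u\|_q\le M$ such that*
$$\int_\Delta\big(\hat\lambda^T\nabla\hat\xi(\tau)+\hat u(\tau)^T\nabla\hat h(\tau)\big)\zeta[\tau]\,d\tau=0\quad\text{for all }\zeta\in L_\infty(\Delta;\mathbb R^n),\tag{3.3}$$
$$\hat u_i(\tau)\ge0,\qquad\hat u_i(\tau)\hat h_i(\tau)=0\quad\text{a.e. in }\Delta,\ i\in I .\tag{3.4}$$

*(ii) If $\gamma=1$, then (i) holds with $s=1$ and $q=\infty$, and the multipliers can be chosen so that, for some $\delta\in(0,\varepsilon]$,*
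$$\sum_{j=1}^k\hat\lambda_j\int_\Delta(f_j-\hat w_jg_j)(\tau,v[\tau])\,d\tau\le M\int_\Delta r_v(\tau)\,d\tau\quad\text{for all }v\in\mathcal N(\delta).\tag{3.5}$$

For constant shifts, put $d_0=0$ and $\mathcal L=\hat\lambda^T\xi+\hat u^Th$. Then (3.3) is the pointwise equation
$$\sum_{l:\ \tau+d_l\in\Delta}\nabla_{z_l}\mathcal L(\tau+d_l,\hat v[\tau+d_l])=0\quad\text{a.e. in }\Delta,$$
where each shift is taken on its largest possible domain.

*Proof.* By (2.2) there is $\delta_0\in(0,\varepsilon]$ such that $\min_jF_j\le0$ on $\Phi\cap\mathcal N(\delta_0)$. Put $\delta=\delta_0/c^2$. For $v\in\mathcal N(\delta)$, Lemma 3.1, (2.1) and Hölder's inequality give $\tilde v\in\Phi\cap\mathcal N(\delta_0/c)$ with $|F(v)-F(\tilde v)|\le M\|r_v\|_s$. Hence
$$\min_{\lambda\in\Lambda'}\lambda^TF(v)\le M\|r_v\|_s\quad\text{for all }v\in\mathcal N(\delta),\tag{3.6}$$
with $\Lambda'=\Lambda$.

If $\gamma=1$, apply Lemma 3.3 to the open positive orthant. After normalization it gives $\hat\lambda\in\Lambda$ with $\hat\lambda^TF\le0$ on $\Phi\cap\mathcal N(\delta_0/c)$. Then (3.6) holds with $s=1$ and $\Lambda'=\{\hat\lambda\}$, which is (3.5). In both cases it remains to derive from (3.6) multipliers with $\hat\lambda\in\Lambda'$.

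Let $U$ be the set of $u\in L_q$ that satisfy $\|u\|_q\le M$ and (3.4). It is convex and weak\* compact. Define $\rho_\tau$ in the same way as $\rho$, but omitting the indices $i\in I$ with $\hat h_i(\tau)>0$. For $y\in L_\infty(\Delta;\mathbb R^m)$,
$$\min_{u\in U}\int_\Delta u^Ty\,d\tau=-M\,\big\|\tau\mapsto\rho_\tau(y(\tau))\big\|_s .\tag{3.7}$$
Indeed, Hölder's inequality gives "$\ge$". For equality, place an extremal function of Hölder's inequality, with the appropriate sign, on the first index attaining $\rho_\tau(y(\tau))$, and put $u(\tau)=0$ where this value is zero.

Fix $\zeta\in L_\infty$ and take $v=\hat v+t\zeta$ with $t\downarrow0$. The quotients $r_v(\tau)/t$ are bounded by $H\|\zeta\|_\infty$ and converge a.e. to $\rho_\tau(\nabla\hat h(\tau)\zeta[\tau])$. Divide (3.6) by $t$. Dominated convergence and (3.7) give
$$\min_{(\lambda,u)\in\Lambda'\times U}\int_\Delta\big(\lambda^T\nabla\hat\xi+u^T\nabla\hat h\big)\zeta[\tau]\,d\tau\le0 .$$
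The integral is continuous and affine in $(\lambda,u)$ on a compact convex set, and continuous and linear in $\zeta$. By the minimax theorem [17], the minimum commutes with the supremum over $\zeta$. So one pair $(\hat\lambda,\hat u)\in\Lambda'\times U$ makes the integral nonpositive for every $\zeta$. Replacing $\zeta$ by $-\zeta$ gives (3.3). □

In [9] the gradients are assumed bounded only along $\hat v$, and their continuity need not be uniform in $\tau$. A rescaling covers this case. The result is [9, Theorem 3.3] without (RC).

**Corollary 3.5.** *Let $p=0$ and $E=\emptyset$. Assume (A), with the gradient bounds required only at $z=\hat v(\tau)$, and assume (MFQ). If $\hat v$ is locally weak efficient, there is $(\hat\lambda,\hat u)\in\Lambda\times L_\infty(\Delta;\mathbb R^m)$ satisfying (3.4) and*
$$\sum_j\hat\lambda_j(\nabla f_j-\hat w_j\nabla g_j)(\tau,\hat v(\tau))+\sum_i\hat u_i(\tau)\nabla h_i(\tau,\hat v(\tau))=0\quad\text{a.e.}\tag{3.8}$$

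*Proof.* Assume $\varepsilon\le1$. Let $\omega(\tau)$ be the largest number $\varepsilon/N$, $N\in\mathbb N$, such that all $\nabla\xi_j(\tau,\cdot)$ and $\nabla h_i(\tau,\cdot)$ stay within $\beta/8$ of their values at $\hat v(\tau)$ on the ball of that radius. The function $\omega$ is measurable, because the condition can be tested on a countable dense set of increments.

Substitute $v=\hat v+\omega y$ and divide the constraints by $\omega$. The point $y=0$ is locally weak efficient for the new problem, and (A) holds there with radius $1$. The constraint gradients are unchanged, and $\hat h_i/\omega\le b$ implies $\hat h_i\le b$. So Lemma 2.4 applies, and Theorem 3.4 gives multipliers $(\hat\lambda,u)$ for the new problem.

The function $\hat u=u/\omega$ satisfies (3.4) and (3.8). Multiplying (3.8) by $\bar\zeta(\tau)$ gives $\beta\sum_i\hat u_i(\tau)\le K$ a.e. □

Condition (RC) is a real restriction. It requires nonzero gradients for the maximal functions of a linearized system. For $k=1$, $f=h=1-v^2$, $g=1$ and $\hat v=0$, all those functions are constant. Thus (RC) fails, although Corollary 3.5 applies.

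Inequality (3.5) also carries second-order information.

**Theorem 3.6.** *In Theorem 3.4(ii), suppose also that $\xi(\tau,\cdot)$ and $h(\tau,\cdot)$ are $C^2$ on $Z(\tau)$, with second derivatives bounded uniformly in $\tau$. Let $\hat\lambda$ be the vector in (3.5). For every $\zeta\in L_\infty$ with*
$$\int_\Delta\hat\lambda^T\nabla\hat\xi\,\zeta[\tau]\,d\tau\ge0,\qquad\rho\big(\hat h(\tau)+\nabla\hat h(\tau)\zeta[\tau]\big)=0\ \text{ a.e.},$$
*there is $u$ with $\|u\|_\infty\le M$ such that $(\hat\lambda,u)$ satisfies (3.3), (3.4) and*
$$\mathcal Q(u):=\int_\Delta\zeta[\tau]^T\Big(\sum_j\hat\lambda_j\nabla^2\hat\xi_j+\sum_iu_i\nabla^2\hat h_i\Big)\zeta[\tau]\,d\tau\le0 .$$

*Proof.* For $\varphi\in L_\infty$ and small $t>0$, put $v_t=\hat v+t\zeta+t^2\varphi$. Then
$$h(\tau,v_t[\tau])=(1-t)\hat h+t\big(\hat h+\nabla\hat h\,\zeta[\tau]\big)+t^2y_t ,$$
where the $y_t$ are uniformly bounded and converge a.e. to the vector $y$ with coordinates $\nabla\hat h_i^T\varphi[\tau]+\frac12\zeta[\tau]^T\nabla^2\hat h_i\zeta[\tau]$. The function $\rho$ vanishes on the first two terms, and a constraint with $\hat h_i(\tau)>0$ remains satisfied for small $t$. Thus $r_{v_t}/t^2$ is uniformly bounded, and its upper limit is at most $\rho_\tau(y(\tau))$.

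Divide (3.5) by $t^2$ and drop the nonnegative first-order term on the left. Fatou's lemma and (3.7) give
$$\min_{u\in U}\left\{\int_\Delta\big(\hat\lambda^T\nabla\hat\xi+u^T\nabla\hat h\big)\varphi[\tau]\,d\tau+\tfrac12\mathcal Q(u)\right\}\le0 .$$
By the minimax theorem, one $u\in U$ serves for all $\varphi$. The linear term in $\varphi$ must then vanish, and $\mathcal Q(u)\le0$. □

The growth condition in Theorem 3.4(ii) cannot be weakened.

**Theorem 3.7.** *For a system of deviations, the following are equivalent.*

*(a) $\gamma=1$.*

*(b) In every problem (P), each locally weak efficient solution with (A) and (EB) satisfies (3.5) for some $\hat\lambda\in\Lambda$ and $M,\delta>0$.*

*(c) In every problem (P), each such solution has multipliers in $\Lambda\times L_\infty$ satisfying (3.3) and (3.4).*

*If $\gamma>1$, then (b) and (c) fail for a scalar linear problem that satisfies (MFQ).*

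*Proof.* Theorem 3.4 gives (a)⇒(b). The derivation of multipliers from (3.6) does not use the value of $\gamma$, so (b)⇒(c). Now let $\gamma>1$ and fix $\theta\in(1/\gamma,1)$. We construct a counterexample to (c).

For every $N\ge1$ there are sets $B$ of arbitrarily small positive measure with $\mu(B^{(N)})\ge\frac12\gamma^N\mu(B)$. Indeed, one set with this inequality exists because $\gamma_N\ge\gamma^N$. If we split it into finitely many small parts, one part inherits the inequality by subadditivity. Choose such sets $B_1,B_2,\dots$ successively, so small that
$$\mu(B_N^{(3N)})\le2^{-N}\mu(B_i)\quad\text{for }i<N .$$
Put
$$D_i=B_i\setminus\bigcup_{N>i}B_N^{(2N)},\qquad X_i=D_i^{(i)} .$$
The sets $X_i$ are pairwise disjoint, since for $i<N$ no point of $D_i$ is within distance $2N$ of $B_N$. Moreover $B_i^{(i)}\subset X_i\cup\bigcup_{N>i}B_N^{(3N)}$, so
$$\mu(X_i)\ge\tfrac12\mu(B_i^{(i)})\ge\tfrac14\gamma^i\mu(D_i).\tag{3.9}$$
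In particular $\mu(X_i)>0$, and hence $\mu(D_i)>0$.

For $\tau\in X_N$, call $\ell(\tau)=d(\tau,D_N)\le N$ the level of $\tau$. Let $X=\bigcup_NX_N$, $n=k=1$, $f=-\mathbf 1_X(\tau)z_0$ and $g=1$. We impose $p+1$ inequality constraints, numbered $0,\dots,p$.

- Constraint $0$ is $v(\tau)\ge0$ for $\tau\in\bigcup_ND_N$.
- Constraint $l\ge1$ applies at those $\tau\in\Delta_l$ for which $\tau$ and $\sigma_l\tau$ lie in the same $X_N$ and have different levels. Name these two points $x,y$ so that $\ell(x)=\ell(y)+1$. The constraint is $v(x)-\theta v(y)\ge0$.

At all other $\tau$, the corresponding constraint function is the constant $1$.

Every point of positive level has a neighbour one level lower in the same $X_N$. By induction on the level, every feasible $v$ is nonnegative a.e. on $X$. Thus $\hat v=0$ is optimal. Condition (A) is clear. Condition (MFQ) holds with $\bar\zeta=1$, $b=\frac12$ and $\beta=1-\theta$, so (EB) holds by Lemma 2.4.

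Suppose that $\hat u$ satisfies (3.3). Take $\zeta=\theta^{\ell}$ on $X_N$ and $\zeta=0$ elsewhere. The constraints $l\ge1$ contribute nothing to (3.3). By (3.9),
$$\int_{D_N}\hat u_0\,d\tau=\int_{X_N}\theta^{\ell}\,d\tau\ge\tfrac14(\theta\gamma)^N\mu(D_N).$$
Since $\theta\gamma>1$, the function $\hat u_0$ is not essentially bounded. □

The threshold $R\log_2\gamma$ in Theorem 3.4(i) is also sharp, up to an absolute factor.

**Example 3.8.** Let $\Delta=[0,1]$ and $\sigma_1\tau=a\tau$ with $0<a<1$. Then $a^{-N}\le\gamma_N\le(2N+1)a^{-N}$, so $\gamma=1/a$. Let $\max\{a,\frac12\}<\theta<1$, and consider
$$\max\ -\int_0^1v(\tau)\,d\tau\quad\text{s.t.}\quad v(\tau)-\theta v(a\tau)\ge0\ \text{ a.e.}$$
Iterating the constraint shows that every feasible $v$ is nonnegative, so $\hat v=0$ is optimal. Adding a constant to $v$ shows that (EB) holds with $\kappa=1/(1-\theta)$. We take $H=2$.

Equation (3.3) reads $\hat u(\tau)=1+\theta\gamma\,\hat u(\tau/a)\mathbf 1_{[0,a]}(\tau)$. Its only solution is
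$$\hat u=\sum_{i=0}^N(\theta\gamma)^i\quad\text{on }(a^{N+1},a^N].$$
It belongs to $L_q$ exactly when $(\theta\gamma)^q<\gamma$, that is, when $s>s_0:=\ln\gamma/\ln(1/\theta)$. Since $\ln(1/\theta)\le2/\kappa$ and $R\le17\kappa$, we have $s_0\ge\frac1{50}R\log_2\gamma$. Letting $\theta\to1$ shows that no single $q>1$ serves all problems with this deviation.

## 4 Sufficient Conditions

The sufficient conditions in [9] assume concavity or generalized concavity. Inequality (3.5) characterizes local weak efficiency without such assumptions.

**Theorem 4.1.** *Let $\gamma=1$, and let (A) and (EB) hold at $\hat v\in\Phi$.*

*(i) The point $\hat v$ is locally weak efficient if and only if (3.5) holds for some $\hat\lambda\in\Lambda$ and $M,\delta>0$.*

*(ii) Suppose that the denominators lie between two positive constants on $\Phi\cap\mathcal N(\varepsilon)$. Then $\hat v$ is locally properly efficient if and only if (3.5) holds for some $\hat\lambda\in\Lambda^+$ and $M,\delta>0$.*

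*In both cases, (3.3) and (3.4) hold with the same $\hat\lambda$ and some $\hat u\in L_\infty$.*

*Proof.* (i) Necessity is Theorem 3.4(ii). Conversely, (3.5) gives $\hat\lambda^TF(v)\le0$ on $\Phi\cap\mathcal N(\delta)$. By (2.2), no such $v$ improves all the ratios.

(ii) By (2.2) and the bounds on the denominators, local proper efficiency is equivalent to the existence of $Q>0$ and $\delta_0\in(0,\varepsilon]$ with
$$\max_iF_i(v)\le Q\max_j\big(-F_j(v)\big)\quad\text{for all }v\in\Phi\cap\mathcal N(\delta_0).\tag{4.1}$$
If (4.1) holds, then $\sum_iF_i+kQ\min_jF_j\le0$ on this set. Its image under $F$ therefore misses the open convex cone
$$\mathcal C=\Big\{y:\ \sum_iy_i+kQy_j>0\ \text{ for all }j\Big\}.$$
This cone contains the coordinate unit vectors. So the vector given by Lemma 3.3 can be normalized to $\hat\lambda\in\Lambda^+$. Lemma 3.1 and (2.1) then give (3.5), with $\delta=\delta_0/c^2$.

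Conversely, let (3.5) hold with $\hat\lambda\in\Lambda^+$, and let $v\in\Phi\cap\mathcal N(\delta)$. If $F_i(v)>0$, then
$$0<\hat\lambda_iF_i(v)\le\sum_{j\ne i}\hat\lambda_j(-F_j(v))\le\max_j(-F_j(v)).$$
If no $F_i(v)$ is positive, the inequality in (4.1) is trivial. Hence (4.1) holds with $Q=1/\min_i\hat\lambda_i$.

The last assertion follows from (3.6) with $\Lambda'=\{\hat\lambda\}$, as in the proof of Theorem 3.4. □

In the next example (MFQ) fails, and Theorem 4.1 decides a case that the first- and second-order conditions leave open.

**Example 4.2.** Let $\Delta=[0,3]$, extend functions by zero outside $\Delta$, and put
$$(Sv)(\tau)=\tfrac13\big(v(\tau-1)+v(\tau+\sqrt2)\big).$$
Here $\gamma=1$. From every point one of the steps $-1$, $+\sqrt2$ stays in $\Delta$, so all components of the graph are infinite. Consider the constraints
$$0\le v(\tau)-(Sv)(\tau)\le\tau\quad\text{a.e.}$$
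For small $\tau$ both constraints are nearly active, and their gradients are opposite. So (MFQ) fails at every feasible point. However, $\|(\mathrm{Id}-S)^{-1}\|\le3$ on $L_\infty$. Projecting $v-Sv$ pointwise onto $[0,\tau]$ and applying this inverse proves (EB) with $\kappa=3$.

Let $\zeta$ solve $\zeta-S\zeta=\tau$, so that $\zeta(\tau)\ge\tau$. Put $\hat v=\zeta/2$ and $x=v-\hat v$, and take
$$f_{1,2}=1\pm x(\tau)+x(\tau)^2x(\tau+\sqrt2)^2,\qquad g_1=g_2=1+x(\tau-1)^6 .$$
Then $\hat w=(1,1)$. Conditions (3.3), (3.4) and the second-order inequality hold with $\hat\lambda=(\frac12,\frac12)$ and $\hat u=0$. For $|t|\le\frac12$ the point $\hat v+t\zeta$ is feasible, and for every $\lambda\in\Lambda$,
$$\lambda^TF(\hat v+t\zeta)=(\lambda_1-\lambda_2)\,t\int_\Delta\zeta\,d\tau+t^4\int_\Delta\zeta(\tau)^2\zeta(\tau+\sqrt2)^2\,d\tau+O(t^6).$$
This is positive for small $t\neq0$ of a suitable sign. Thus (3.5) fails for every $\lambda$, and $\hat v$ is not locally weak efficient.

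## 5 Conclusion

For uniformly smooth multiobjective fractional programs with deviating arguments, an $L_\infty$ error bound yields KKT multipliers in some $L_q$ with $q>1$. Bounded multipliers and the characterization (3.5) are guaranteed for all such problems exactly when the deviations have subexponential growth.

The cut-off step in Lemma 3.1 uses the smoothness of the constraints. We do not know whether the lemma extends to Lipschitz constraints or to deviations that depend on the unknown function.
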